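# Exact Coverage Laws for Adaptive Conformal Inference by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal predictors based on betting adapt to arbitrary data streams without a learning rate. Their long-term coverage was first proved for bounded scores, and a rate $O(\sqrt{\log T/T})$ was later obtained for scores of polynomial growth. We give a necessary and sufficient condition on the scores for long-term coverage. It is the same for the Krichevsky–Trofimov (KT), Online Newton Step (ONS) and universal portfolio (UP) bettors, and it holds almost surely for every stationary process of finite scores. We find the exact worst-case constants for KT and UP. We then show that, when the score quantile stays away from zero and infinity, KT and ONS undercover by order exactly $T^{-1/2}$, while UP undercovers by order $\sqrt{\log T/T}$. For i.i.d. scores the rescaled gap converges to an explicit constant that does not depend on the distribution. Subtracting it gives a tuning-free predictor with gap $o(T^{-1/2})$ on such data.

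## 1. Introduction

Prediction sets are useful only if they contain the truth as often as promised. Conformal prediction (Vovk et al., 2005) ensures this for exchangeable data. For time series and drifting streams, the size of the set has to be learned online.

In round $t$, a model issues a forecast $\hat Y_t$ and the predictor reports $[\hat Y_t-s_t,\hat Y_t+s_t]$, which is empty if $s_t<0$. The set misses $Y_t$ exactly when the score $S_t=|Y_t-\hat Y_t|$ exceeds $s_t$. For a nominal level $\alpha\in(0,1)$, *long-term coverage* means that

$$
\Delta_T:=\frac1T\sum_{t=1}^T\mathbf 1\{S_t>s_t\}-\alpha\longrightarrow0. \tag{1}
$$

A positive gap $\Delta_T$ is undercoverage. Throughout, $v=\alpha(1-\alpha)$.

Podkopaev, Xu and Lee (2024) proposed taking $s_t$ to be the stake of a gambler. Their main theorem states that the KT gambler satisfies (1) if $\alpha<1/2$ and the scores are bounded. They give no rate, leave their ONS variant unanalyzed, and report undercoverage across their experiments. We determine on which streams (1) holds and how large the gap is.

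**Related Work.** The closest work is by Liu, Dobriban and Orabona (2026a), who derive coverage from linearized regret and introduce the UP bettor. For $S_t\le Dt^q$, their bounds on $|\Delta_T|$ have leading terms $\sqrt{(3+2q)\log T/T}$ for KT and $\sqrt{(3+2q)v\log T/T}$ for UP. Their reduction applies to any algorithm with a linearized regret bound, including ONS. It depends on the data through $\sum_tS_t$, and for these bettors it yields (1) when $\log(1+\sum_{t\le T}S_t)=o(T)$. Its extensions to groups (Bharti et al., 2026) and to several levels (Liu et al., 2026b) keep the polynomial growth assumption and, for bettors, the logarithm. These results are all upper bounds.

Gradient methods (Gibbs and Candès, 2021; Angelopoulos et al., 2023) attain a gap $O(1/T)$ on bounded scores with a constant step size, at the price of linear worst-case regret. Decaying step sizes give convergence to the population quantile on i.i.d. data (Angelopoulos et al., 2024). Both need a learning rate, and our comparisons concern predictors that do not.

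We borrow several tools. Betting as an optimization method is due to Orabona and Pál (2016) and Cutkosky and Orabona (2018). Beta mixtures come from Krichevsky and Trofimov (1981) and Cover and Ordentlich (1996), and the ONS potential from Hazan et al. (2007). Staking a fixed fraction of the Kelly bet is classical (MacLean et al., 1992). Our last-crossing arguments are related to the analysis of error integrators by Angelopoulos et al. (2023). Separating a fast and a slow variable is standard in stochastic approximation (Borkar, 1997).

**Contributions.** Theorem 1 replaces boundedness and growth assumptions by a necessary and sufficient condition, for every $\alpha$. Theorem 2 gives a finite-time bound for every stream, identifies the exact worst-case constant, and removes the logarithm when the quantile stays away from zero. Theorem 3 gives two-sided limits for individual streams. Corollaries 4 and 5 identify the bias on i.i.d. data and remove it.

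## 2. Coverage of Betting-based Conformal Predictors

The scores are arbitrary elements of $[0,\infty]$. Theorems 1–3 concern the realized sequence, so they allow adaptive adversaries. Put

$$
c_t=\mathbf 1\{S_t>s_t\}-\alpha,\qquad G_t=\sum_{i\le t}c_i=t\Delta_t .
$$

For finite scores, $-c_t$ is a subgradient of the pinball loss at $s_t$. A tie counts as coverage.

**Betting Strategies.** A bettor chooses fractions $\lambda_t$ and sets

$$
W_0=1,\qquad s_t=\lambda_tW_{t-1},\qquad W_t=W_{t-1}(1+\lambda_tc_t). \tag{2}
$$

> **Algorithm 1: Mixture bettor**, with $\theta\in(0,1]$ and $\rho\in\{\alpha,1/2\}$.
> For $t=0,1,\dots$, put $H_t=G_t+\rho-\alpha$ and use (2) with $\lambda_{t+1}=\dfrac{\theta H_t}{v(t+1)}$.

The choice $(\theta,\rho)=(v,\alpha)$ is the KT predictor of Podkopaev et al. (2024). The choice $(1,1/2)$ is the UP predictor of Liu et al. (2026a). The ONS bettor is recalled in Appendix A. For it, $\theta$ denotes the constant $2/(2-\log3)\approx2.22$. In all cases let $\sigma=\sqrt{v/\theta}$, so that $\sigma=1$ for KT.

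**Our Approach.** KT stakes only the fraction $v$ of the bet prescribed by a Beta mixture. Its wealth is therefore a power of the mixture's wealth times a nondecreasing surplus. The surplus grows with the squared coverage gap, and a larger surplus in turn lowers the gap needed to sustain a given radius. Standard regret bounds discard this surplus. We track it and find the equilibrium of the feedback.

We describe a stream by how often it crosses a level within a window:

$$
U_T(b,\delta)=\max_{0\le r\le t\le T}\sum_{i=r+1}^t\big(\mathbf 1\{S_i>b\}-\alpha+\delta\big),\qquad
V_T(a,\delta)=\max_{0\le r\le t\le T}\sum_{i=r+1}^t\big(\alpha+\delta-\mathbf 1\{S_i\ge a\}\big).
$$

Write $U_T(b)=U_T(b,0)$. Neither quantity depends on the magnitude of outliers. All proofs are in Appendix B.

**When Coverage Holds.**

**Theorem 1.** *Fix $\alpha\in(0,1)$, any score sequence, and either a mixture bettor or ONS. The following are equivalent.*

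1. *The bettor satisfies (1).*
2. *$U_T(e^{\varepsilon T})=o(T)$ for every $\varepsilon>0$.*
3. *Some real radii $u_t$ with $\log\max\{u_t,1\}=o(t)$, possibly chosen in hindsight, satisfy (1).*

Podkopaev et al. (2024) describe boundedness as necessary. Their example shows that some assumption is needed, and Theorem 1 identifies the weakest one. Betting fails only if every subexponential sequence of radii fails.

**Finite-time Guarantees.**

**Theorem 2.** *For a mixture bettor, all $T\ge1$ and all $b>0$,*

$$
-\frac{\rho}{T}\le\Delta_T\le\sigma\sqrt{\frac{2\Lambda}{T}}+\frac{U_T(b)+1+\Lambda/(3\theta)}{T}, \tag{3}
$$

*where $\Lambda$ may be chosen as in (a) or (b).*

*(a) For every score sequence, $\Lambda=\log\big(2+\sigma v^{-\theta}\,b\,T^{(1+\theta)/2}\big)$.*

*(b) Suppose $\theta<1$ and $V_t(a,\delta)\le K\sqrt t$ for all $t$, with $a,\delta>0$ and $K\ge0$. Then $\Lambda=\log(2+Cb/\min\{a,1\})$, where $C$ depends only on $\alpha,\theta,\delta,K$.*

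*(c) The leading constant in (a) is exact: for $D>0$ and $q\ge0$,*

$$
\sup_{0\le S_t\le Dt^q}|\Delta_T|=(1+o(1))\,\sigma\sqrt{\frac{(1+\theta+2q)\log T}{T}} .
$$

Thus the constant $3+2q$ of Liu et al. (2026a) becomes $1+v+2q$ for KT and $2+2q$ for UP, and neither can be lowered. If all scores lie in $[a,b]$, part (b) applies with $K=0$ and $\delta=1-\alpha$, and $U_T(b)=0$. The unmodified KT predictor then has gap $O(T^{-1/2})$ against every adversary, without knowing $a$ or $b$.

**The Size of the Gap.** For $0<a\le b<\infty$, call a stream *$[a,b]$-regular* if

$$
U_T(b,\delta)+V_T(a,\delta)=o(\sqrt T)\quad\text{for some }\delta>0 .
$$

This asks only that the local $(1-\alpha)$-quantile stay in $[a,b]$ with a margin. Every $[a,b]$-valued stream qualifies.

Let $\varphi(z)=z^2/2+\log z$, an increasing bijection from $(0,\infty)$ to $\mathbb R$. For $\theta\ne1$, define $z_*$, $z_\pm$ and $\kappa$ by

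$$
z_*=\sqrt{\frac{1+\theta}{|1-\theta|}},\qquad
\varphi(z_\pm)=\varphi(z_*)\pm\log\frac ba,\qquad
\kappa=\begin{cases}\sigma z_*&\text{for mixtures},\\(2\theta-1)\sigma z_*&\text{for ONS}.\end{cases}
$$

For KT, $\kappa=\sqrt{(1+v)/(1-v)}$.

**Theorem 3.** *Let the stream be $[a,b]$-regular.*

*(a) For ONS and for mixture bettors with $\theta<1$, we have $a\le\liminf s_t\le\limsup s_t\le b$, and*

$$
0<\kappa\frac{z_-}{z_*}\le\liminf_{T\to\infty}\sqrt T\Delta_T\le\limsup_{T\to\infty}\sqrt T\Delta_T\le\kappa\frac{z_+}{z_*}. \tag{4}
$$

*(b) For mixture bettors with $\theta<1$,*

$$
\sum_{t\le T}\Delta_t^2=\kappa^2\log T+O(1).
$$

*Moreover, some $\{a,b\}$-valued stream attains both bounds in (4).*

*(c) For $\theta=1$, and in particular for UP, $\Delta_T=(1+o(1))\sqrt{2v\log T/T}$.*

All these bettors therefore undercover at every sufficiently large horizon, on every regular stream. By (b), an adversary can move the KT gap around in time but cannot change the leading term of its cumulative square. By (c), UP is worse than KT by a factor of order $\sqrt{\log T}$ on every regular stream. This reverses their worst-case order, although for small $\alpha$ the reversal requires long horizons.

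## 3. Examples

**Heavy Tails and Outliers.** For fixed $b$ and large $T$, we have $U_T(e^{\varepsilon T})\le\#\{t\le T:S_t>b\}$. For a stationary process of finite scores, the ergodic theorem shows that this count divided by $T$ converges to $\mathbb P(S_1>b\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field. This limit vanishes as $b\to\infty$. Hence (1) holds almost surely, with no moment or mixing assumption, even if a density-zero set of scores is altered arbitrarily. In contrast, the condition $\log(1+\sum_{t\le T}S_t)=o(T)$ fails almost surely for i.i.d. scores with $\mathbb E\log(1+S_1)=\infty$.

**Independent Scores.**

**Corollary 4.** *Let the scores be i.i.d. Suppose $\xi\in(0,\infty)$ satisfies $\mathbb P(S_1>x)<\alpha$ for $x>\xi$ and $\mathbb P(S_1\ge x)>\alpha$ for $x<\xi$. For ONS and for mixture bettors with $\theta<1$, almost surely $s_t\to\xi$ and $\sqrt T\Delta_T\to\kappa$.*

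Among mixtures, $\kappa$ is smallest at $\theta=\sqrt2-1$, whatever the level and the distribution. The table lists the leading terms of $\sqrt T|\Delta_T|$.

| Bettor | Liu et al. (2026a), bounded scores | Exact worst case, bounded scores | Exact, i.i.d. scores |
|---|---|---|---|
| KT | $\le\sqrt{3\log T}$ | $\sqrt{(1+v)\log T}$ | $\sqrt{(1+v)/(1-v)}$ |
| UP | $\le\sqrt{3v\log T}$ | $\sqrt{2v\log T}$ | $\sqrt{2v\log T}$ |
| $\theta=\sqrt2-1$ | – | $\sqrt{(2+\sqrt2)v\log T}$ | $(1+\sqrt2)\sqrt v$ |
| ONS | – | not determined | $\approx3.75\sqrt v$ |

At $\alpha=0.1$ and $T=2000$, the KT formula gives coverage $87.6\%$. Podkopaev et al. (2024) report about $88\%$ at this horizon. Their data contain changepoints, so the agreement is only indicative.

**Removing the Bias.** Since $\kappa$ is known in advance, it can be subtracted. After each real round $t$, the *padded* bettor runs fictitious rounds with score $+\infty$ until their total number is $\nu_t=\lfloor\kappa\sqrt t/(1-\alpha)\rfloor$. Its gap $\Delta_T$ counts real rounds only.

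**Corollary 5.** *In the setting of Corollary 4, the padded bettor satisfies $s_t\to\xi$ and $\Delta_T=o(T^{-1/2})$ almost surely.*

For continuous scores, this is of smaller order than the sampling fluctuation of an oracle that always outputs the true quantile.

## 4. Conclusion

Betting achieves long-term coverage exactly when some subexponential radii do. For KT, the logarithm in the known rate is unavoidable in the worst case, but it disappears when the quantile stays away from zero and infinity. What remains is a systematic undercoverage of order $T^{-1/2}$, which for i.i.d. data is known in advance and can be removed. We have not determined the worst-case constant for ONS or the exact order of the gap after padding.

# Appendix

## A. Omitted Details

**The ONS Bettor.** This is Algorithm 2 of Podkopaev et al. (2024) in our notation.

> **Algorithm 2: ONS bettor**, with $\theta=2/(2-\log3)$, $\lambda_1=0$ and $A_0=1$.
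> After round $t$ of (2), put $d_t=c_t/(1+\lambda_tc_t)$ and $A_t=A_{t-1}+d_t^2$.
> Let $\lambda_{t+1}$ be $\lambda_t+\theta d_t/A_t$ clipped to $[-1/2,1/2]$.

For ONS, define $H_t=A_t\lambda_{t+1}/\theta$. For mixtures, define $A_t=v(t+1)$. Then $\lambda_{t+1}=\theta H_t/A_t$ for every bettor.

**Regret of Mixture Bettors.** For finite scores, the pinball regret against $u\ge0$ is at most $\sum_{t\le T}c_t(u-s_t)=1+uG_T-W_T$. Apply Lemma 6(c) below with horizon $T+1$ and $\Lambda=\log(2+uv^{-\theta}(T+1)^{3/2})$. Either $H_T<\gamma$ or $W_T\ge uT\ge uG_T$. So the regret is at most $1+u(1+\gamma)$. Every mixture bettor thus keeps the parameter-free rate $O(\sqrt{T\log T})$ against each fixed $u\ge0$.

## B. Proofs

We write $n=t+1$, and $\mathrm{KL}$ denotes the Bernoulli relative entropy.

### B.1 Wealth of the Bettors

**Lemma 6.** *For a mixture bettor, $H_t\ge-\alpha$ and $W_t=M_t^\theta e^{J_t}$, where $M_t$ and $J_t$ have the following properties.*

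*(a) $J_t=\sum_{i\le t}j(y_i)$, with $y_i=\lambda_ic_i/\theta$ and $j(y)=\log(1+\theta y)-\theta\log(1+y)$. Moreover, $J_{t+1}-J_t\ge\beta H_t^2/n^2$, where $\beta=\theta(1-\theta)/8$.*

*(b) With $p=\alpha+H_t/n$ and a constant $k=k(\alpha,\rho)\ge v/2$,*

$$
M_t=\frac{k\,e^{\,n\mathrm{KL}(p\|\alpha)+\mu_t}}{\sqrt{np(1-p)}},\qquad0\le\mu_t\le\frac1{12np(1-p)} .
$$

*(c) If $n\le T$, $\Lambda>0$ and $H_t\ge\gamma:=\sigma\sqrt{2T\Lambda}+\Lambda/(3\theta)$, then $M_t^\theta\ge(v/\sqrt n)^\theta e^\Lambda$.*

*Proof.*

1. Let $N_t$ count the misses, and put $p_i=(N_{i-1}+\rho)/i=\alpha+H_{i-1}/i\in(0,1)$. Then $y_i=(p_i-\alpha)c_i/v$. So $1+y_i$ equals $p_i/\alpha$ on a miss and $(1-p_i)/(1-\alpha)$ otherwise. With $M_t=\prod_{i\le t}(1+y_i)$, we get $W_t=\prod_{i\le t}(1+\theta y_i)=M_t^\theta e^{J_t}>0$.

   If $H_t<0$, then $s_{t+1}<0$, so the next round is a miss and $H$ increases. Otherwise $H_{t+1}\ge-\alpha$. As $H_0>-\alpha$, we always have $H_t\ge-\alpha$.

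2. We have $j(0)=0$ and $j'(y)=\theta(1-\theta)y/((1+\theta y)(1+y))$. Hence $j(y)\ge\beta\min\{y^2,1\}$ for $y>-1$. Since $|c_i|\ge v$, we have $\min\{|y_i|,1\}\ge|p_i-\alpha|$. This proves (a). We also record that
$$
j(y)=\tfrac12\theta(1-\theta)y^2+O(|y|^3)\quad\text{as }y\to0. \tag{5}
$$

3. Multiplying the factors gives
$$
M_t=\frac{\Gamma(np)\,\Gamma(n(1-p))}{\Gamma(\rho)\Gamma(1-\rho)\Gamma(n)\;\alpha^{np-\rho}(1-\alpha)^{n(1-p)-(1-\rho)}} .
$$
Stirling's formula states that $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\mu(x)}$ for $x>0$, with $\mu$ decreasing and $0<\mu(x)<1/(12x)$. This gives (b) with $k=\sqrt{2/\pi}\,\alpha^\rho(1-\alpha)^{1-\rho}\sin(\pi\rho)$. For $\rho=1/2$, $k=\sqrt{2v/\pi}\ge v/2$. For $\rho=\alpha$, use $\alpha^\alpha(1-\alpha)^{1-\alpha}\ge1/2$ and $\sin(\pi\alpha)\ge2v$.

4. By (b), $M_t\ge ve^{n\mathrm{KL}(p\|\alpha)}/\sqrt n$. For $u\ge0$, the second derivative of $u\mapsto\mathrm{KL}(\alpha+u\|\alpha)$ is at least $1/(v+u)$. With $h(x)=(1+x)\log(1+x)-x$, this gives
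$$
n\mathrm{KL}(p\|\alpha)\ge\int_0^{H_t}\frac{H_t-u}{vn+u}\,du\ge\int_0^\gamma\frac{\gamma-u}{vT+u}\,du=vT\,h\Big(\frac\gamma{vT}\Big)\ge\frac\Lambda\theta .
$$
The last step is the standard Bennett–Bernstein inequality $h(\sqrt{2x}+x/3)\ge x$, applied at $x=\Lambda/(\theta vT)$. ∎

**Lemma 7.** *For ONS, $A_t$ lies between two positive multiples of $t+1$. For a universal constant $C$, all $T\ge1$ and all $b>0$,*

$$
-2\le H_T\le U_T(b)+C\sqrt{T\log((2+b)T)} .
$$

*Proof.*

1. Since $1+\lambda_tc_t\in[1/2,3/2]$, we have $2v/3\le|d_t|\le2$. This gives the claim on $A_t$, with $A_t\le1+4t$. Before clipping, the new value of $H$ is
$$
\tilde H_t=H_{t-1}+d_t+\lambda_td_t^2/\theta=H_{t-1}+c_t-\lambda_td_t^2(1+\lambda_tc_t-1/\theta). \tag{6}
$$
Clipping moves this value toward zero without changing its sign. Recall that $\theta>2$. In every round, $\tilde H_t\le H_{t-1}+3$. If $\lambda_t\ge0$, then $-2\le\tilde H_t\le H_{t-1}+c_t$. If $\lambda_t<0$, the round is a miss, so $d_t>0$ and $\tilde H_t\ge H_{t-1}$. By induction, $H_t\ge-2$.

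2. Let $P_t=A_t\lambda_{t+1}^2/(2\theta)=\theta H_t^2/(2A_t)$. Expanding the square gives
$$
P_t-P_{t-1}\le\lambda_td_t+\frac{\lambda_t^2d_t^2}{2\theta}+\frac{\theta d_t^2}{2A_t}, \tag{7}
$$
with equality when there is no clipping. Also $\log(1+\lambda_tc_t)=-\log(1-\lambda_td_t)$, and $-\log(1-x)\ge x+x^2/4$ on $[-1,1)$. Since $\sum_{i\le t}d_i^2/A_i\le\log A_t$, summing yields $\log W_t\ge P_t-\frac\theta2\log A_t$.

3. If $t<T$ and $H_t\ge\gamma>0$, it follows that $s_{t+1}\ge\theta\gamma(4T)^{-1-\theta/2}e^{\theta\gamma^2/(8T)}$. This is at least $b$ when $\gamma$ is a large universal multiple of $\sqrt{T\log((2+b)T)}$.

   Assume $H_T>0$, and let $r\le T$ be the least index such that $H_t\ge\gamma$ for all $r\le t<T$. Then $H_r\le\gamma+3$. For $r<i\le T$, step 1 gives $H_i-H_{i-1}\le c_i\le\mathbf 1\{S_i>b\}-\alpha$. Hence $H_T\le\gamma+3+U_T(b)$. ∎

### B.2 Proof of Theorem 2

1. *Reduction to the surplus.* The lower bound in (3) is $H_T\ge-\alpha$. Put $B_t=J_t-\frac{1+\theta}2\log n$. Take $\Lambda\ge1/2$ and $\gamma$ as in Lemma 6(c), so that $\gamma\ge\sigma\sqrt T$. If $t<T$ and $H_t\ge\gamma$, then
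$$
s_{t+1}=\frac{H_tW_t}{\sigma^2n}\ge\frac{\gamma\,v^\theta e^{\Lambda+B_t}}{\sigma^2\sqrt n}\ge\frac{v^\theta e^{\Lambda+B_t}}\sigma .
$$
Suppose $B_t\ge B$ for all $t<T$, and choose $\Lambda=\log(2+\sigma v^{-\theta}be^{-B})$. Then $H_t\ge\gamma$ implies $s_{t+1}\ge b$.

   Let $r\le T$ be the least index such that $H_t\ge\gamma$ for all $r\le t<T$. Then $H_r\le\gamma+1-\alpha$, also when $r=0$. For $r<i\le T$ we have $c_i\le\mathbf 1\{S_i>b\}-\alpha$. So $G_T=H_T+\alpha-\rho\le\gamma+1+U_T(b)$, which is (3). Since $J_t\ge0$, we may take $B=-\frac{1+\theta}2\log T$. This proves (a).

2. *Growth of the surplus.* For (b), it suffices to show that $B_t\ge\log\min\{a,1\}-C$ for all $t$. Here $C$ denotes constants depending only on $\alpha,\theta,\delta,K$. Let $R=1+2K+3\sqrt{(\log3)/\beta}$. Choose an integer $m_0$ with $R/\sqrt{m_0}\le\min\{\delta,(1-\alpha)/2\}$. We claim that
$$
B_{3m}\ge\min\{B_m,\ \log a-C\}\qquad\text{for }m\ge m_0. \tag{8}
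$$

   Suppose first that some $t\in[m,3m)$ has $H_t\le R\sqrt m$ and $s_{t+1}\ge a$. Then $H_t>0$ and $W_t\ge\sigma^2a\sqrt m/R$. In Lemma 6(b) we have $p\in[\alpha,(1+\alpha)/2]$ and $n\mathrm{KL}(p\|\alpha)\le H_t^2/(vn)\le R^2/v$. So $M_t\le C/\sqrt m$, and
$$
J_{3m}\ge J_t=\log W_t-\theta\log M_t\ge\log a+\tfrac{1+\theta}2\log m-C .
$$
This gives (8).

   Otherwise, every $i\in[m,3m)$ with $H_i\le R\sqrt m$ has $c_{i+1}\ge\mathbf 1\{S_{i+1}\ge a\}-\alpha$. Fix $t\in[2m,3m)$. Let $r\in[m,t]$ be least such that $H_i\le R\sqrt m$ for all $r\le i<t$. The assumption on $V_t$ gives
$$
H_t\ge H_r+\delta(t-r)-2K\sqrt m .
$$
If $r>m$, then $H_r\ge R\sqrt m-1$. If $r=m$, then $H_r\ge-1$ and $\delta(t-r)\ge R\sqrt m$. In both cases $H_t\ge(R-1-2K)\sqrt m$. Lemma 6(a) now gives
$$
J_{3m}-J_{2m}\ge\beta(R-1-2K)^2/9=\log3 .
$$
Hence $B_{3m}\ge B_m$, and (8) holds again.

   Finally, $B_t\ge-\log(m_0+1)$ for $t\le m_0$, and $B_t\ge B_m-\log3$ for $m\le t\le3m$. Applying (8) along $m=3^im_0$ proves (b).

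3. *The worst case.* The upper bound in (c) is (a) with $b=DT^q$. For the lower bound, let $w=\lceil T^{3/5}\rceil$. Take $S_t=0$ for $t\le T-w$ and $S_t=Dt^q$ afterwards.

   In the first phase, round $t+1$ is a miss exactly when $H_t<0$. So $|H_t|\le1$, and $J_{T-w}=O(1)$ by (5). In the second phase, $H_t=O(\sqrt{T\log T})$ by (a), so $J$ increases by $O(w\log T/T)=o(1)$. Uniformly in this phase, $\theta n\mathrm{KL}(p\|\alpha)=H_t^2/(2\sigma^2T)+o(1)$. Lemma 6(b) therefore gives
$$
s_{t+1}\le O\big(\sqrt{\log T}\big)\,T^{-(1+\theta)/2}\,e^{H_t^2/(2\sigma^2T)}\qquad(T-w\le t<T).
$$

   Fix $\varepsilon\in(0,1)$ and let $\gamma'=(1-\varepsilon)\sigma\sqrt{(1+\theta+2q)T\log T}$. Whenever $H_t\le\gamma'$, the right side is $o(T^q)$, so for large $T$ the next round is a miss. As $(1-\alpha)w>\gamma'+1$ for large $T$, the sequence $H_t$ passes $\gamma'$ and then stays above $\gamma'-1$. Thus $G_T\ge\gamma'-2$. ∎

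### B.3 Proof of Theorem 1

1. *Condition 2 implies condition 1.* Apply Theorem 2(a) or Lemma 7 with $b=e^{\varepsilon T}$, and let $\varepsilon\downarrow0$. This gives $H_T=o(T)$, which settles the case of mixtures. For ONS it gives $\lambda_t\to0$, so clipping eventually stops. By (6), $G_T=H_T+O(1+\sum_{t\le T}|\lambda_t|)=o(T)$.

2. *Condition 1 implies condition 3.* For every bettor, $\lambda_t=O(1)$ and $\lambda_{t+1}-\lambda_t=O(1/t)$. If $G_t=o(t)$, summation by parts gives
$$
\log W_T\le\sum_{t\le T}\lambda_tc_t=\lambda_TG_T-\sum_{t<T}G_t(\lambda_{t+1}-\lambda_t)=o(T).
$$
So we may take $u_t=s_t$.

3. *Condition 3 implies condition 2.* Let $G'_t=\sum_{i\le t}(\mathbf 1\{S_i>u_i\}-\alpha)=o(t)$. For large $T$, $\max_{t\le T}u_t\le e^{\varepsilon T}$. Hence $U_T(e^{\varepsilon T})\le2\max_{t\le T}|G_t'|=o(T)$. ∎

### B.4 Fast and Slow Variables

Define

$$
z_t=\frac{H_t}{\sigma\sqrt n},\qquad L_t=\log\frac{\theta\sigma\sqrt n\,W_t}{A_t}-\frac{z_t^2}2,\qquad\text{so that}\qquad s_{t+1}=z_t\,e^{z_t^2/2+L_t}.
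$$

Both depend only on $S_1,\dots,S_t$. Let $\zeta=\varphi^{-1}$, which is increasing and $\frac12$-Lipschitz. For $x>0$,

$$
s_{t+1}\ge x\iff z_t\ge\zeta(\log x-L_t). \tag{9}
$$

We write $f_t\simeq g_t$ if $f_t-g_t$ has a finite limit.

**Lemma 8.** *For any of the bettors, if $H_t=O(\sqrt{t\log t})$, then*

$$
L_t\simeq\sum_{i=0}^{t-1}\frac{|1-\theta|\,z_i^2-(1+\theta)}{2(i+1)} .
$$

*Proof.* We have $\lambda_t=O(\sqrt{\log t/t})$. So $\sum|\lambda_t|^3<\infty$, and ONS clips only finitely often. We use the identity $c_t^2=v+(1-2\alpha)c_t$.

1. We claim that $A_t=vn+O(\sqrt{t\log t})$ and
$$
\log W_t\simeq\frac{z_t^2}2-\frac\theta2\log n+\frac{|1-\theta|}{2\theta}\sum_{i\le t}\lambda_i^2c_i^2 . \tag{10}
$$
For mixtures, this follows from Lemma 6 and (5), because $p\to\alpha$ and $\theta n\mathrm{KL}(p\|\alpha)=z_t^2/2+O(|H_t|^3/n^2)$.

   For ONS, (6) gives $G_t=O(\sqrt{t\log t})$. Summing $d_t^2=v+(1-2\alpha)c_t+O(|\lambda_t|)$ gives the estimate of $A_t$. Hence $P_t=z_t^2/2+o(1)$ and $\sum_{i\le t}d_i^2/A_i\simeq\log A_t\simeq\log n$. Subtract the equality case of (7) from
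$$
\log(1+\lambda_tc_t)=\lambda_td_t+\tfrac12\lambda_t^2d_t^2+O(|\lambda_t|^3),
$$
use $\lambda_t^2d_t^2=\lambda_t^2c_t^2+O(|\lambda_t|^3)$, and sum. This gives (10).

2. For every bettor, $H_{t+1}-H_t=c_{t+1}+O(|H_t|/n)$ for large $t$. Therefore
$$
H_{t+1}^3-H_t^3=3H_t^2c_{t+1}+O(1+|H_t|+|H_t|^3/n).
$$
After division by $n^2$, the error is summable. The series $\sum_t(H_{t+1}^3-H_t^3)/n^2$ converges by summation by parts, because $H_t^3/n^2\to0$ and $\sum|H_t|^3/n^3<\infty$. So $\sum_tH_t^2c_{t+1}/n^2$ converges.

3. By step 1, $\lambda_{t+1}^2$ equals $H_t^2/(\sigma^4n^2)$ up to an absolutely summable error. Step 2 and the identity for $c_t^2$ give
$$
\sum_{i\le t}\lambda_i^2c_i^2\simeq\sum_{i<t}\frac{vH_i^2}{\sigma^4(i+1)^2}=\theta\sum_{i<t}\frac{z_i^2}{i+1}.
$$
Insert this into (10), and use $L_t\simeq\log W_t-\frac12\log n-z_t^2/2$ and $\log n\simeq\sum_{i<t}1/(i+1)$. ∎

**Lemma 9.** *Suppose $H_t=O(\sqrt{t\log t})$. Fix $x,\delta>0$, let $w_t=\lceil t^{3/5}\rceil$, and let $t\to\infty$ along any subsequence.*

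*(a) If $\sum_{i=r+1}^t(\mathbf 1\{S_i>x\}-\alpha+\delta)\le o(\sqrt t)$ uniformly in $r\in[t-w_t,t]$, then $z_t\le\zeta(\log x-L_t)+o(1)$.*

*(b) If $\sum_{i=r+1}^t(\alpha+\delta-\mathbf 1\{S_i\ge x\})\le o(\sqrt t)$ uniformly in the same range, then $z_t\ge\zeta(\log x-L_t)-o(1)$.*

*Proof.* Uniformly over $0\le t-r=O(w_t)$, we have

$$
L_r=L_t+o(1),\qquad z_r=\frac{H_r}{\sigma\sqrt{t+1}}+o(1),\qquad H_t-H_r=G_t-G_r+o(1)(t-r). \tag{11}
$$

The first estimate follows from Lemma 8 and $z_i^2=O(\log i)$. The second follows from the same bound on $z_i$. The third is exact for mixtures and follows from (6) for ONS.

For (a), let $r\in[t-w_t,t]$ be least such that $s_{i+1}\ge x$ for all $r\le i<t$. In these rounds $c_{i+1}\le\mathbf 1\{S_{i+1}>x\}-\alpha$. So for large $t$,

$$
H_t-H_r\le-\tfrac\delta2(t-r)+o(\sqrt t).
$$

This rules out $r=t-w_t$, since $w_t/\sqrt{t\log t}\to\infty$. Hence $s_r<x$, and (9) gives $z_{r-1}<\zeta(\log x-L_{r-1})$. The display also gives $H_t\le H_{r-1}+o(\sqrt t)$. Now (11) and the Lipschitz property of $\zeta$ prove (a).

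For (b), take the least $r$ such that $s_{i+1}<x$ for all $r\le i<t$. Then $H_t-H_r\ge\frac\delta2(t-r)-o(\sqrt t)$. Again $r>t-w_t$, so $s_r\ge x$ and $z_{r-1}\ge\zeta(\log x-L_{r-1})$. Since $H_t\ge H_{r-1}-o(\sqrt t)$, the claim follows from (11). ∎

### B.5 Proof of Theorem 3

1. *The fast variable.* Regularity gives $U_T(b)=o(\sqrt T)$. So $H_t=O(\sqrt{t\log t})$ by Theorem 2(a) or Lemma 7. Lemma 9 then gives
$$
\zeta(\log a-L_t)-o(1)\le z_t\le\zeta(\log b-L_t)+o(1). \tag{12}
$$
If $\theta=1$, Lemma 8 gives $L_t=-\log t+O(1)$. Thus $z_t\sim\sqrt{2\log t}$. As $\sigma^2=v$, this proves (c).

2. *The slow variable.* Let $\theta\ne1$. By Lemma 8, there is a sequence $\tilde L_t=L_t+o(1)$ with
$$
\tilde L_{t+1}-\tilde L_t=\frac{|1-\theta|\,(z_t^2-z_*^2)}{2(t+1)}\longrightarrow0 .
$$
Fix $\eta>0$. Whenever $\tilde L_t\ge\log b-\varphi(z_*)+\eta$, (12) gives $|z_t|\le\zeta(\varphi(z_*)-\eta)+o(1)$. Since $\zeta(\varphi(z_*)-\eta)<z_*$, the increment is then at most $-\eta'/(t+1)$ for some $\eta'>0$ and all large $t$. The harmonic series diverges, so $\tilde L_t$ falls below this level infinitely often. Each later excursion above it overshoots by at most one increment.

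   Likewise, whenever $\tilde L_t\le\log a-\varphi(z_*)-\eta$, we have $z_t\ge\zeta(\varphi(z_*)+\eta)-o(1)$, and the increment is at least $\eta''/(t+1)$ for some $\eta''>0$. Letting $\eta\downarrow0$, we obtain
$$
\log a-\varphi(z_*)\le\liminf L_t\le\limsup L_t\le\log b-\varphi(z_*). \tag{13}
$$

3. *Radii and gaps.* By (12) and (13), $z_-\le\liminf z_t\le\limsup z_t\le z_+$. On compact subsets of $(0,\infty)$, $\varphi$ is Lipschitz. So (12) also shows that $\log s_{t+1}=\varphi(z_t)+L_t$ lies in $[\log a-o(1),\log b+o(1)]$. For mixtures, $\sqrt T\Delta_T=\sigma z_T+o(1)$, which proves (4).

   For ONS, boundedness of $z_t$ and $L_t$ gives $\sum_{t\le T}\lambda_t^2=O(\log T)$ and $\sum_{t\le T}\lambda_tc_t=\log W_T+O(\log T)=O(\log T)$. Summing (6) and using $d_t^2=v+(1-2\alpha)c_t+O(|\lambda_t|)$, we get
$$
G_T=H_T+(1-1/\theta)\,v\sum_{t\le T}\lambda_t+O(\log T).
$$
Since $v\lambda_{t+1}=(1+o(1))\theta\sigma z_t/\sqrt{t+1}$,
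$$
\frac{G_T}{\sigma\sqrt T}=z_T+\frac{\theta-1}{\sqrt T}\sum_{t<T}\frac{z_t}{\sqrt{t+1}}+o(1).
$$
The weights on the right are positive, and their sum tends to $2\theta-1$. This completes (a).

4. *The sum of squares.* Lemma 8 and (13) give $\sum_{t\le T}z_t^2/(t+1)=z_*^2\log T+O(1)$. For mixtures, $\Delta_t^2=\sigma^2z_t^2/(t+1)+O(t^{-3/2})$. This proves the identity in (b).

5. *Sharpness.* Let $x_1,x_2,\dots$ alternate between $a$ and $b$. Put $t_0=0$, and give the score $x_i$ to all rounds in $(t_{i-1},t_i]$. If this block were continued forever, the stream would be $[x_i,x_i]$-regular. By (13), we can therefore choose $t_i>2t_{i-1}$ such that $|L_{t_i}-\log x_i+\varphi(z_*)|\le1/i$.

   The resulting stream is $[a,b]$-regular. Consider the times $t=t_i+2w_{t_i}$. By (11), $L_t=L_{t_i}+o(1)$. For large $i$, all scores in $(t-w_t,t]$ equal $x_{i+1}$. So both parts of Lemma 9 apply with $x=x_{i+1}$ and $\delta=\min\{\alpha,1-\alpha\}$, and
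$$
z_t=\zeta\big(\varphi(z_*)+\log(x_{i+1}/x_i)\big)+o(1).
$$
The main term alternates between $z_+$ and $z_-$. ∎

### B.6 Proofs of the Corollaries

*Proof of Corollary 4.* Fix $0<a<\xi<b$. Choose $\delta>0$ with $\mathbb P(S_1>b)\le\alpha-2\delta$ and $\mathbb P(S_1\ge a)\ge\alpha+2\delta$. By Hoeffding's inequality, a sum over a window of length $m$ in the definition of $U_T(b,\delta)$ or $V_T(a,\delta)$ exceeds $T^{1/4}$ with probability at most

$$
\exp\big(-2(T^{1/4}+\delta m)^2/m\big)\le\exp(-8\delta T^{1/4}).
$$

There are at most $T^2$ windows. By the Borel–Cantelli lemma, the stream is almost surely $[a,b]$-regular. Apply Theorem 3(a) and let $a\uparrow\xi$ and $b\downarrow\xi$ along sequences. Then $z_\pm\to z_*$. ∎

*Proof of Corollary 5.* Let the real stream be $[a,b]$-regular with margin $\delta\le\min\{\alpha,1-\alpha\}$. A window of the padded stream with $m$ real rounds contains $O(1+\sqrt m)$ fictitious rounds. This number is at most $\delta m/2+O(1)$. With margin $\delta/2$, the padded $U$ therefore exceeds the real $U_T(b,\delta)$ by at most a constant. Fictitious rounds contribute nonpositive terms to $V$. So the padded stream is also $[a,b]$-regular.

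As in the previous proof, almost surely its radii converge to $\xi$, and its cumulative error after $T+\nu_T$ rounds is $(\kappa+o(1))\sqrt T$. Every fictitious round is a miss, so

$$
T\Delta_T=(\kappa+o(1))\sqrt T-(1-\alpha)\nu_T=o(\sqrt T).\qquad∎
$$
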